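# Sign of the Signal in RKHS Tests with Kernel Regularization and No Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kernel test for a regression function can be regularized by applying a spectral filter to the kernel matrix and deleting the diagonal. The weights then depend on the whole sample, and the signal (the mean of the statistic when the intercept is known) need not be nonnegative. We show that, at any fixed sample size $n\ge2$, the signal is nonnegative for all bounded kernels, covariate distributions, regularization parameters and alternatives if and only if the filter is a mixture of ridge filters, that is, operator monotone. For the other filters that satisfy an analyticity and positivity condition, we find the critical rate of the regularization parameter in the worst case over uniformly bounded kernels and regression functions. It is either $n^{-1/2}$ or $n^{-2/3}$, and one explicit inequality decides which. Above this rate, the negative part of the signal-to-noise ratio tends to zero. Below it, there are linear models in which the power tends to zero while that of the ridge test tends to one. For the spectral cut-off, the worst-case ratio tends to $-\infty$ however slowly the regularization parameter tends to zero.

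*Key words and phrases:* Kernel regularization; Nonparametric regression; Operator monotone function; Reproducing kernel Hilbert space; Sample splitting

## 1. Introduction

Kernel tests are a common tool for detecting association between a response and high-dimensional or functional covariates. We consider the model

$$Y_i=\mu+h(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $\mathbf X_i$ are independent and identically distributed (IID) with law $P$ on $R^p$, $h\in L^2(P)$ and $E\{h(\mathbf X_i)\}=0$. The errors are IID and independent of the covariates, and have a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. The hypotheses are

$$H_0:h=0\quad\text{vs}\quad H_1:h\neq0.\tag{1.2}$$

He et al. (2023) tested (1.2) in a reproducing kernel Hilbert space (RKHS). Their statistic is a quadratic form in the centered responses, weighted by the off-diagonal entries of a kernel matrix $\mathbf K$. When the responses are centered at $\mu$, its mean is a squared norm of $h$, which justifies a one-sided test. To gain power, they replaced $\mathbf K$ by the ridge-regularized matrix

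$$\mathbf K_{R,\gamma}=\mathbf K-\mathbf K(n\gamma\mathbf I+\mathbf K)^{-1}\mathbf K,\tag{1.3}$$

and assessed the gain through the signal-to-noise ratio (SNR) of its population analogue. Every entry of (1.3), however, depends on all $n$ covariates, so the argument for a nonnegative mean no longer applies. Nor does it follow from a population approximation when $n\gamma$ is small, and the highest power in their Section 5.2 occurs for $n\gamma$ between 0.01 and 1.

Earlier theory largely avoids this dependence. Harchaoui et al. (2008) analyzed a ridge-regularized two-sample test computed from one data set, under an eigenvalue summability condition and with $\gamma$ fixed or decreasing more slowly than $n^{-1/2}$. Hagrass et al. (2024a,b) obtained minimax rates for general spectral filters by estimating the covariance operator from a separate sample. Sang et al. (2026) treated regression with independent auxiliary covariates. Lacroix et al. (2026) calibrated a spectrally truncated two-sample statistic without splitting. Diagonal-deleted hat matrices also appear in instrumental variable tests (Mikusheva and Sun (2022); Dovì et al. (2024)), where the analysis is conditional on the design. To our knowledge, it has not been asked which filters keep the mean nonnegative when the sample is reused.

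This paper answers that question. For the filter in (1.3), the mean is a sum of squares for every kernel, every $P$, every $n\ge2$ and every $\gamma>0$. Conversely, only mixtures of ridge filters have a universally nonnegative mean. This remains true if attention is restricted to the linear kernel or to centralized Gaussian kernels.

We also determine when the failure of other filters matters, for kernels and regression functions bounded by one. Under the regularity condition (C1) of Section 4, a filter that is not a ridge mixture has critical rate $n^{-1/2}$ or $n^{-2/3}$. The Showalter and iterated Tikhonov filters are of the first kind, and we construct filters of arbitrarily high qualification of the second kind. These results assume nothing about eigenvalue decay, eigenfunctions or the dimension. The guarantees concern the mean and the SNR, while the counterexamples under (C1) also concern the power.

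Section 2 defines the filters and their exact SNR. Section 3 gives the results for a fixed sample size, and Section 4 gives the critical rates. Section 5 is a short discussion. All proofs are in the Supplementary Materials that follow it.

## 2. Spectral filters and exact signal-to-noise ratio

Let $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ is a measurable map into a separable real Hilbert space. We call $K$ *bounded* if $K(\mathbf X,\mathbf X)$ is almost surely bounded, and *centralized* if $E\varphi(\mathbf X)=0$. A *filter* is a right-continuous, locally bounded function $f:[0,\infty)\to R$ with $f(0)=0$. For $\gamma>0$, put

$$\mathbf A=f\{\mathbf K/(n\gamma)\},\qquad \mathbf K=\{K(\mathbf X_i,\mathbf X_j)\}_{i,j=1}^n,$$

where $f$ acts on the eigenvalues. The *ridge filter* $f_R(x)=x/(1+x)$ gives $\mathbf A=\mathbf K_{R,\gamma}/(n\gamma)$.

Write $\mathbf A^0$ for $\mathbf A$ with its diagonal set to zero, $\mathbf H=\mathbf I-\mathbf 1\mathbf 1^T/n$, and $\hat\sigma^2$ for the sample variance of the responses. With $\mathbf A$ as the kernel matrix, the test (3.7) of He et al. (2023) rejects $H_0$ if

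$$\sum_{i\ne j}A_{ij}(Y_i-\bar Y)(Y_j-\bar Y)>z_{1-\alpha}\sqrt2\,\hat\sigma^2\|\mathbf H\mathbf A^0\mathbf H\|_F.\tag{2.1}$$

Here $z_{1-\alpha}$ is a standard normal quantile and $\|\cdot\|_F$ is the Frobenius norm. We define the *signal* and the *exact SNR* by

$$\delta_f=E\{A_{12}h(\mathbf X_1)h(\mathbf X_2)\},\qquad \Psi_f=\frac{\sqrt{n(n-1)}\,\delta_f}{\sigma^2\sqrt{2E(A_{12}^2)}},\tag{2.2}$$

with $0/0=0$. Thus $\Psi_f$ is the mean of $\sum_{i\ne j}A_{ij}(Y_i-\mu)(Y_j-\mu)$ divided by its null standard deviation. For comparison, the population SNR in (4.11) of He et al. (2023) is

$$\Psi^{\rm pop}=\frac{n}{\sqrt2\sigma^2}\,\frac{\sum_k\lambda_kb_k^2/(\lambda_k+\gamma)}{\{\sum_k\lambda_k^2/(\lambda_k+\gamma)^2\}^{1/2}},\tag{2.3}$$

where the $\lambda_k$ are the eigenvalues of $K$ on $L^2(P)$ and the $b_k$ are the coefficients of $h$ on the eigenfunctions.

A *ridge mixture* is a filter of the form

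$$f(x)=a_0x+\int_{(0,\infty)}\frac{x}{x+t}\,\nu(dt),\tag{2.4}$$

where $a_0\ge0$ and $\nu$ is a nonnegative measure with $\int(1+t)^{-1}\nu(dt)<\infty$. Square brackets denote divided differences, so that $f[s,t]=\{f(s)-f(t)\}/(s-t)$ and $f[t,t]=f'(t)$. By Loewner's theorem (Löwner (1934); Bhatia (1997, Chapter V)), the following properties of a filter are equivalent:

- It is a ridge mixture.
- It is operator monotone, that is, $f(\mathbf B)\preceq f(\mathbf C)$ for all positive definite $\mathbf B\preceq\mathbf C$.
- It is continuously differentiable on $(0,\infty)$, and $(f[t_a,t_b])_{a,b=1}^r$ is positive semi-definite for all distinct $t_1,\dots,t_r>0$.

## 3. Sign of the signal at a fixed sample size

The first theorem is stated in terms of the sample with two observations left out. Let

$$\phi=\frac{\varphi}{\sqrt{n\gamma}},\qquad S=\sum_{i=3}^n\phi(\mathbf X_i)\otimes\phi(\mathbf X_i),\qquad u(x)=(I+S)^{-1/2}\phi(x).$$

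**Theorem 1.** *For every $n\ge2$, $\gamma>0$, $K$, $P$ and $h\in L^2(P)$, the ridge filter satisfies*

$$\delta_{f_R}=\sum_{j=0}^\infty E\left\|\int\frac{h(x)\,u(x)^{\otimes(2j+1)}}{\{1+\|u(x)\|^2\}^{j+1}}\,P(dx)\right\|^2\ge0.\tag{3.1}$$

*The signal is zero if and only if the signed measure $B\mapsto E[h(\mathbf X)1\{\varphi(\mathbf X)\in B\}]$ is symmetric about the origin.*

**Remark 1:** The matrix $\mathbf A^0$ has trace zero, so it is indefinite unless it vanishes. The positivity in (3.1) comes from averaging over the design. The proof combines a standard deletion formula with the classical fact that a power series with nonnegative coefficients preserves positive semi-definite kernels (see Schoenberg (1942)).

**Remark 2:** Sample regularization enlarges the set of alternatives that carry signal. Take the linear kernel and $\mathbf X\sim N(0,\mathbf I_p)$. Then (2.3) depends only on the linear part of $h$, whereas (3.1) is positive whenever $h$ is not almost everywhere even. For $h(x)=x_1^3-3x_1$ we have $\Psi^{\rm pop}=0<\Psi_{f_R}$. This extra signal may be too small to give consistency.

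The next theorem is the converse.

**Theorem 2.** *Fix $n\ge2$. For a filter $f$, the following statements are equivalent.*

*(i) $\delta_f\ge0$ for all $\gamma>0$, all $p$ and $P$, all bounded kernels and all $h$.*

*(ii) $\delta_f\ge0$ for the linear kernel, all $\gamma>0$, all $p$, all finitely supported $P$ with mean zero, and all $h$ with mean zero.*

*(iii) Statement (ii) holds with the linear kernel replaced by the centralized version of $\exp(-\|x-y\|^2/\theta)$, for every $\theta>0$.*

*(iv) $f$ is a ridge mixture.*

**Remark 3:** A filter has qualification $k$ if $1-f(x)=O(x^{-k})$ as $x\to\infty$ (Engl et al. (1996)). If a ridge mixture tends to one, then $x\{1-f(x)\}=\int xt/(x+t)\,\nu(dt)$ is positive and increasing. Hence every filter of qualification greater than one has a negative signal in some model. Operator monotone functions have entered regularization theory before in a different role, as index functions of source conditions (Bauer et al. (2007)).

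## 4. Critical rates of regularization

Let $\mathcal P$ be the class of models $(p,P,K,h)$ with $K$ centralized, $E\{h(\mathbf X)\}=0$, and $K(\mathbf X,\mathbf X)\le1$ and $|h(\mathbf X)|\le1$ almost surely. The largest standardized drift away from the rejection region is

$$B_n(f,\gamma)=\sup_{\mathcal P}\,(-\sigma^2\Psi_f).$$

It is nonnegative and free of $\sigma$. For a ridge mixture it is identically zero.

### 4.1 Smooth filters

We use two conditions.

- (C1) For some $r_0>0$ and $\vartheta_0\in(0,\pi)$, $f$ extends to a bounded holomorphic function on $\{|z|<r_0\}\cup\{z\ne0:|\arg z|<\vartheta_0\}$. Also, $f\ge c_0f_R$ on $[0,\infty)$ for some $c_0>0$.
- (C2) $f(x)\{f'(0)-xf''(0)/2\}\ge f'(0)^2x$ for all $x\ge0$.

Given (C1), condition (C2) says that $f''(0)<0$ and that $f$ lies above the rescaled ridge filter $ax/(1+bx)$ having the same first two derivatives at zero.

**Theorem 3.** *Assume (C1). There are constants $c,C>0$, depending only on $f$, such that the following hold whenever $n\ge3$ and $n\gamma\ge C\log n$.*

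*(i) Every model in $\mathcal P$ satisfies $\sigma^2\Psi_f\ge c\,\sigma^2\Psi^{\rm pop}-C(n\gamma^2)^{-1}$.*

*(ii) If (C2) also holds, then $B_n(f,\gamma)\le C\{(n\gamma^{3/2})^{-1}+(n\gamma^{3/2})^{-2}\}$.*

By part (i), when $\gamma\gg n^{-1/2}$ every such filter retains a fixed fraction of the population SNR without splitting, up to a vanishing error. Part (ii) controls the sign over a longer range. Both ranges are sharp.

**Theorem 4.** *Assume (C1) and that $f$ is not a ridge mixture. Let $\gamma_n^*=n^{-2/3}$ if (C2) holds, and $\gamma_n^*=n^{-1/2}$ otherwise.*

*(i) If $\gamma_n/\gamma_n^*\to\infty$, then $B_n(f,\gamma_n)\to0$.*

*(ii) If $\gamma_n/\gamma_n^*\to0$, there is a sequence of models in $\mathcal P$, with $K$ and $h$ both linear, along which $\Psi_f\to-\infty$ and $\Psi^{\rm pop}\to\infty$. Along this sequence, for every $\alpha\in(0,1)$, the power of (2.1) tends to zero with the filter $f$, and tends to one with the ridge filter at the same $\gamma_n$.*

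**Example 1:** (Showalter filter) The filter $f(x)=1-e^{-x}$ satisfies (C1). Condition (C2) would require $f(x)\ge x/(1+x/2)$, which fails for large $x$. The critical rate is $n^{-1/2}$.

**Example 2:** (Iterated Tikhonov filter) Let $f(x)=1-(1+x)^{-k}$ for an integer $k\ge2$. Then (C1) holds. The matching ridge filter $kx/\{1+(k+1)x/2\}$ tends to $2k/(k+1)>1$, so (C2) fails. The critical rate is again $n^{-1/2}$, although the case $k=1$ has a nonnegative signal for every $\gamma$.

**Example 3:** (Modified ridge filter) Let $f(x)=1-(1+x+x^k)^{-1}$ for an integer $k\ge3$. Then $f\ge f_R$, $f'(0)=1$ and $f''(0)=-2$, so (C2) holds. Condition (C1) holds with $r_0=1/3$ and $\vartheta_0=\pi/(2k)$. This filter has qualification $k$, so it is not a ridge mixture, and its critical rate is $n^{-2/3}$.

**Remark 4:** The two rates have different causes. At $n^{-1/2}$, many tiny eigenvalues give the observations unequal leverages of order $(n\gamma)^{-1}$, and $h$ interacts with these leverages. Condition (C2) is exactly what makes the resulting quadratic form nonnegative. At $n^{-2/3}$, about $1/\gamma$ eigenvalues of order $\gamma$ expose the whole matrix $(f[t_a,t_b])$, at the price of a null standard deviation of order $\gamma^{-1/2}$. In both constructions most of $h$ lies outside the leading eigenspace, so there is no conflict with results under source conditions.

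### 4.2 Spectral cut-off

Keeping the sample principal components whose eigenvalues are at least $\gamma$ corresponds to a discontinuous filter, which behaves differently.

**Proposition 1.** *Let $f(x)=1\{x\ge1\}$ and $\gamma_n\to0$. Then $B_n(f,\gamma_n)\to\infty$. If also $n\gamma_n\to\infty$, then $B_n(f,\gamma_n)\asymp\gamma_n^{-1/2}$.*

## 5. Discussion

When the covariance operator is estimated from a separate sample, every nonnegative filter has a nonnegative signal. When the sample is reused, the regularization (1.3) is the only one with this property, up to mixtures. The worst cases over $\mathcal P$ are summarized below.

| Filter | Negative part of the SNR |
|---|---|
| Ridge mixture | zero for all $n$ and $\gamma$ |
| Other, with (C1) and (C2) | critical rate $n^{-2/3}$ |
| Other, with (C1) but not (C2) | critical rate $n^{-1/2}$ |
| Spectral cut-off | diverges whenever $\gamma\to0$ |

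Our results take $\gamma$ to be deterministic, and the counterexamples let the dimension grow freely. The class of filters with a nonnegative signal may be larger in a fixed dimension. We also do not derive limiting distributions under general alternatives, so a nonnegative signal is not a claim that the power is at least $\alpha$.

## Supplementary Materials

Write $\tau=n\gamma$, $\mathbf M=\mathbf K/\tau$, $\phi_i=\phi(\mathbf X_i)$ and $u_i=u(\mathbf X_i)$. Inner products are extended bilinearly to complex vectors. The symbol $\|\cdot\|$ is the usual norm for vectors and the operator norm for operators. Positive constants $c,C$ may change from line to line. A *random sign* is uniform on $\{-1,1\}$ and independent of everything else.

### S1. Proof of Theorem 1

For $z\notin[0,\infty)$, let $L$ be the $2\times2$ matrix with entries $\ell_{ab}=\langle\phi_a,(z-S)^{-1}\phi_b\rangle$, $a,b\in\{1,2\}$. The leading $2\times2$ block $L'$ of $\mathbf M(z-\mathbf M)^{-1}$ has the same form, with $S$ replaced by $S+\phi_1\otimes\phi_1+\phi_2\otimes\phi_2$. The resolvent identity gives $L'=L+LL'$, so $I+L'=(I-L)^{-1}$. Therefore

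$$\{\mathbf M(z-\mathbf M)^{-1}\}_{12}=\frac{\ell_{12}}{(1-\ell_{11})(1-\ell_{22})-\ell_{12}^2}.\tag{S.1}$$

At $z=-1$ this gives, for the ridge filter,

$$A_{12}=\frac{\langle u_1,u_2\rangle}{(1+\|u_1\|^2)(1+\|u_2\|^2)-\langle u_1,u_2\rangle^2}=\sum_{j\ge0}\frac{\langle u_1,u_2\rangle^{2j+1}}{\{(1+\|u_1\|^2)(1+\|u_2\|^2)\}^{j+1}}.\tag{S.2}$$

All terms have the same sign and $|A_{12}|\le1$. We may therefore multiply by $h(\mathbf X_1)h(\mathbf X_2)$ and integrate term by term. Since $\mathbf X_1$, $\mathbf X_2$ and $S$ are independent, (3.1) follows.

Each integrand in (3.1) is $h$ times an odd function of $\varphi$, so symmetry implies $\delta_{f_R}=0$. Conversely, suppose $\delta_{f_R}=0$, and fix a value of $S$ for which all the integrals vanish. Let $w=u/(1+\|u\|^2)^{1/2}$, and let $\nu_h$ be the image under $w$ of the signed measure $h(1+\|u\|^2)^{-1/2}dP$. It is carried by the unit ball and all its odd moments vanish. Hence $\int\sin\langle t,w\rangle\,d\nu_h=0$ for every $t$, and $\nu_h$ is symmetric by uniqueness of Fourier transforms.

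The map $\varphi\mapsto w$ is an odd homeomorphism onto the open unit ball, and the weight $(1+\|u\|^2)^{-1/2}$ is a positive even function of $\varphi$. The stated symmetry follows. ∎

### S2. Proof of Theorem 2

The filter $x/(x+t)$ is the ridge filter with parameter $t\gamma$, and the filter $x$ has signal $\|E(h\phi)\|^2$. Thus (iv) implies (i) by Theorem 1. Fubini's theorem applies because $\|\mathbf M(\mathbf M+t)^{-1}\|\le C/(1+t)$ for a bounded kernel. Clearly (i) implies (ii) and (iii).

Assume (ii) or (iii). Let $\tilde f(x)=\int f(sx)\varrho(s)\,ds$, where $\varrho$ is a smooth probability density supported in $[1,1+1/k]$. This filter is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. It inherits the assumption, since dilating a filter only changes $\gamma$.

On the finite support of a mean-zero $P$, $\theta/2$ times the centralized Gaussian kernel converges to $x^Ty$ as $\theta\to\infty$. Applying (iii) with the parameter $2\gamma/\theta$ and passing to the limit, we see that $\tilde f$ satisfies (ii) in either case.

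Take $\gamma=1/n$, distinct $t_1,\dots,t_r>0$, real numbers $x_1,\dots,x_r$ and $\varepsilon>0$. Let $a$ and $J$ be independent and uniform on $\{1,\dots,r\}$ and $\{1,\dots,p\}$, and let $\xi,\eta$ be random signs. With $e_J$ a coordinate vector, set

$$\mathbf X=(\sqrt\varepsilon\,\eta,\ \sqrt{t_a}\,\xi e_J),\qquad h(\mathbf X)=x_a\eta.$$

With probability at least $1-n^2/p$, the $J_i$ are distinct. In that case $\mathbf K=\mathbf D+\varepsilon\boldsymbol\eta\boldsymbol\eta^T$, where $\mathbf D=\mathrm{diag}(t_{a_i})$ and $\boldsymbol\eta=(\eta_1,\dots,\eta_n)^T$. Since $\|\mathbf K\|$ is bounded uniformly in $p$, letting $p\to\infty$ gives

$$E\{\tilde f(\mathbf D+\varepsilon\boldsymbol\eta\boldsymbol\eta^T)_{12}\,\eta_1\eta_2x_{a_1}x_{a_2}\}\ge0.$$

The left side vanishes at $\varepsilon=0$. By the Daleckii–Krein formula (Bhatia (1997, Theorem V.3.3)), the matrix entry has derivative $\tilde f[t_{a_1},t_{a_2}]\eta_1\eta_2$ there. Hence $\sum_{a,b}\tilde f[t_a,t_b]x_ax_b\ge0$, and $\tilde f$ is operator monotone by Loewner's theorem. As $k\to\infty$, $\tilde f\to f$ pointwise by right-continuity. So $f$ is operator monotone, which is (iv). ∎

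### S3. Proof of Theorem 3

**Step 1: a contour representation.** Put $g(z)=f(z)/z$. Let $\Gamma$ be the positively oriented boundary of $\{|z|<r_0/2\}\cup\{|\arg z|<\vartheta_0/2\}$. For $z\in\Gamma$ and $s\ge0$,

$$|z|\ge c,\qquad |z-s|\ge c(|z|+s),\qquad |g(z)|\le C/|z|,\qquad c_0\le(1+s)g(s)\le C.$$

Write $\mathcal I\{F\}=(2\pi i)^{-1}\int_\Gamma g(z)F(z)\,dz$. Then $|\mathcal I\{F\}|\le C\sup_\Gamma|z|^{1/2}|F(z)|$. Cauchy's formula gives $\mathcal I\{(z-s)^{-1}\}=g(s)$, and hence $\mathbf A=\mathcal I\{\mathbf M(z-\mathbf M)^{-1}\}$. Define the real quadratic form

$$\mathcal Q_s(w_0,w_1)=\mathcal I\left\{\frac{(w_0+w_1/z)^2}{z-s}\right\}=g(s)w_0^2+2g[s,0]w_0w_1+g[s,0,0]w_1^2.\tag{S.3}$$

For $s>0$ its determinant is $s^{-2}[g(s)\{g(0)-sg'(0)\}-g(0)^2]$. Here $g(s)>0$, $g(0)=f'(0)$ and $g'(0)=f''(0)/2$. Thus $\mathcal Q_s$ is positive semi-definite if and only if the inequality in (C2) holds at $x=s$. Under (C2), $\mathcal Q_0$ is also positive semi-definite, by continuity.

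**Step 2: covariance bounds.** Let

$$\Sigma=E(\phi_1\otimes\phi_1),\qquad W=\int u\otimes u\,dP,\qquad v^2=E\|W\|_F^2,\qquad m=\int hu\,dP.$$

The objects $W$ and $m$ depend on $S$. Since $\|u\|^2\le\|\phi\|^2\le1/\tau$, we have $E\|W\|\le v\le1/\tau$. We may assume $v>0$, since otherwise $K=0$.

We use the following form of Tropp (2015, Theorem 7.7.1). Let $\Xi_i$ be independent centered self-adjoint matrices with $\lambda_{\max}(\Xi_i)\le s$, and suppose $V=\sum E\Xi_i^2$ satisfies $\|V\|\le s$. Then, for $t\ge\sqrt s+s/3$,

$$\Pr\Big\{\lambda_{\max}\Big(\sum\Xi_i\Big)>t\Big\}\le4(1+\mathrm{tr}\,V/s)\exp\{-t^2/(2s+2st/3)\}.$$

The bound is free of the dimension, so it extends to our operators through finite-dimensional compressions.

Put $T=I+(n-2)\Sigma$, and take $\Xi_i=T^{-1/2}(\Sigma-\phi_i\otimes\phi_i)T^{-1/2}$ for $i\ge3$. Then $V\preceq\tau^{-1}(n-2)\Sigma T^{-1}$, so we may use $s=1/\tau$ and $t=1/2$. It follows that $I+S\succeq T/2$ with probability at least $1-4ne^{-c\tau}$. Also, $I+S\succeq T/n$ always. For $\tau\ge C\log n$ we obtain $(I+S)^{-1}\preceq\chi T^{-1}$, where $\chi$ is a random variable with $E\chi^2\le5$.

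The operator $W$ has the same nonzero eigenvalues as $\Sigma^{1/2}(I+S)^{-1}\Sigma^{1/2}\preceq3\chi\Sigma(I+n\Sigma)^{-1}$. The eigenvalues of $\Sigma$ are $\lambda_k/\tau$, and $\sum\lambda_k\le1$. Therefore

$$E\|W\|^2\le\frac C{n^2},\qquad n^2v^2\le C\sum_k\frac{\lambda_k^2}{(\lambda_k+\gamma)^2}\le\frac{Cn}\tau.\tag{S.4}$$

Operator convexity of the inverse gives $E(I+S)^{-1}\succeq(I+n\Sigma)^{-1}$, so

$$nE\|m\|^2\ge\sum_k\frac{\lambda_kb_k^2}{\lambda_k+\gamma}.\tag{S.5}$$

**Step 3: the null variance.** For $z\in\Gamma$, let $R_z=(I+S)(z-S)^{-1}$. Then $\|R_z\|\le C$ and $\ell_{12}=\langle u_1,R_zu_2\rangle$. For large $\tau$,

$$|\ell_{ab}|\le\frac{C}{\tau|z|}\le\frac14,\qquad E|\ell_{12}|^2=E\,\mathrm{tr}(R_zWR_z^*W)\le Cv^2.\tag{S.6}$$

The right side of (S.1) differs from $\ell_{12}$ by at most $C|\ell_{12}|/(\tau|z|)$. By Minkowski's inequality, $A_{12}$ is therefore within $Cv/\tau$ in $L^2$ of $\langle u_1,(I+S)g(S)u_2\rangle$. The latter has second moment $E\|W^{1/2}(I+S)g(S)W^{1/2}\|_F^2$, which lies between $c_0^2v^2$ and $Cv^2$. Hence

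$$cv^2\le E(A_{12}^2)\le Cv^2.\tag{S.7}$$

In particular, $\sigma^2\Psi_f$ is $\delta_f$ times a positive factor of exact order $n/v$.

**Step 4: proof of (i).** Put

$$\ell_z(x)=\langle\phi(x),(z-S)^{-1}\phi(x)\rangle,\qquad m_z=\int\frac{hu}{1-\ell_z}\,dP.$$

Dropping $\ell_{12}^2$ from the denominator of (S.1) causes an error of at most $C|\ell_{12}|^3$. Conditioning on $S$ and using (S.6), we get

$$\delta_f=E\Delta+O(v^2/\tau),\qquad \Delta=\mathcal I\{\langle m_z,R_zm_z\rangle\}.\tag{S.8}$$

The variable $\Delta$ is real by conjugation symmetry. Because $|h|\le1$, every complex function $b\in L^2(P)$ satisfies

$$\Big\|\int hub\,dP\Big\|\le\|W\|^{1/2}\|b\|_{L^2(P)}.\tag{S.9}$$

Let $\rho=\|W\|^{1/2}/\tau$. Then (S.9) gives $\|m_z-m\|\le C\rho/|z|$. Moreover, $\mathcal I\{\langle m,R_zm\rangle\}=\langle m,(I+S)g(S)m\rangle\ge c_0\|m\|^2$. Consequently,

$$\Delta\ge c_0\|m\|^2-C\rho\|m\|-C\rho^2\ge\tfrac12c_0\|m\|^2-C\rho^2.\tag{S.10}$$

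Since $E\|W\|\le v\le1/\tau$, it follows that $\delta_f\ge cE\|m\|^2-Cv/\tau^2$. Combining this with (S.4), (S.5) and (S.7) proves (i), because $n/\tau^2=(n\gamma^2)^{-1}$.

**Step 5: proof of (ii).** By (S.10), $\Delta\ge0$ unless $\|m\|\le C\rho$. Consider a value of $S$ for which $\|m\|\le C\rho$. Define

$$m'=\int hu\|u\|^2dP,\qquad q(x)=\langle\phi(x),S(I+S)^{-2}\phi(x)\rangle,\qquad \bar q=\int q\,dP.$$

By (S.9), $\|m'\|\le\rho$. Thus both $m_z$ and $m+m'/z$ have norm at most $C\rho$. For $s\ge0$ and $z\in\Gamma$,

$$\left|\frac1{z-s}-\frac1{z(1+s)}\right|=\frac{s|1+z|}{|z||z-s|(1+s)}\le C\min\left\{\frac s{(1+s)^2},\frac1{|z|}\right\}.$$

Hence $|\ell_z-\|u\|^2/z|^2\le Cq/(\tau|z|)$. Expanding $(1-\ell_z)^{-1}=1+\ell_z+O(|\ell_z|^2)$ and using (S.9), we find

$$\|m_z-m-m'/z\|\le C\|W\|^{1/2}\{(\bar q/\tau)^{1/2}+\tau^{-2}\}|z|^{-1/2}.$$

Take coordinates in an orthonormal eigenbasis of $S$, with eigenvalues $s_k$. By (S.3) and (C2),

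$$\mathcal I\{\langle m+m'/z,R_z(m+m'/z)\rangle\}=\sum_k(1+s_k)\mathcal Q_{s_k}(m_k,m_k')\ge0.$$

We conclude that, for every value of $S$,

$$\Delta\ge-C\|W\|(\bar q^{1/2}\tau^{-3/2}+\tau^{-3}).\tag{S.11}$$

It remains to bound $E\bar q$. Let $\mathbf A^R=f_R(\mathbf M)$. For $a\le2<j$, the resolvent identity gives

$$\langle u_a,u_j\rangle=A^R_{aj}+\sum_{b=1}^2\langle u_a,u_b\rangle A^R_{bj}.$$

Also, $q(\mathbf X_1)=\sum_{j\ge3}\langle u_1,u_j\rangle^2$. By exchangeability, $E\bar q=Eq(\mathbf X_1)\le CnE\{(A^R_{12})^2\}$. The denominator in the first expression of (S.2) is at least one, so $E\{(A_{12}^R)^2\}\le E\langle u_1,u_2\rangle^2=v^2$. Thus $E\bar q\le Cnv^2$.

Now (S.8), (S.11), (S.4) and the Cauchy–Schwarz inequality give

$$-\frac nv\,\delta_f\le C\left(\frac{\sqrt n}{\tau^{3/2}}+\frac n{\tau^3}+\frac{nv}\tau\right)\le C\left(\frac{\sqrt n}{\tau^{3/2}}+\frac n{\tau^3}\right).$$

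Since $\sqrt n\,\tau^{-3/2}=(n\gamma^{3/2})^{-1}$, part (ii) follows from (S.7). ∎

### S4. Proof of Theorem 4

Part (i) follows from Theorem 3.

For part (ii), note that multiplying $K$ and $\gamma$ by the same factor in $(0,1]$ preserves $\mathbf A$, $\Psi^{\rm pop}$ and membership in $\mathcal P$. We may therefore replace $\gamma_n$ by $\max(\gamma_n,n^{-3/4})$. Thus we assume $\tau\to\infty$ and $\gamma_n=o(\gamma_n^*)$. In particular, $\tau=o(\sqrt n)$.

**Step 1: a family of models.** Fix $\kappa>0$, distinct $t_1,\dots,t_r\ge0$ and real numbers $w_0,\dots,w_r$. Constants may now depend on these numbers and on $\sigma$. Put

$$\omega(z)=w_0+\sum_{a=1}^r\frac{w_a}{z-t_a},\qquad \Lambda_f=\kappa\,\mathcal I\left\{\frac{\omega(z)^2}{z-\kappa}\right\}.$$

Let $p_a=\lceil\{2(r+1)t_a\gamma\}^{-1}\rceil$ if $t_a>0$, and $p_a=n^2$ if $t_a=0$. Draw a type $a$ uniformly from $\{0,\dots,r\}$. If $a\ge1$, draw $J$ uniformly from $\{1,\dots,p_a\}$ and call $(a,J)$ the cell. Each cell of type $a$ has probability $\pi_a=\{(r+1)p_a\}^{-1}$, and $\pi_a/(2\gamma)\to t_a$.

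With random signs $\xi,\eta$ and orthonormal vectors $e_{a,J}$, set

$$\mathbf X=\big(\sqrt{\kappa\gamma}\,\eta,\ 2^{-1/2}\xi e_{a,J}1\{a\ge1\}\big),\qquad h(\mathbf X)=\beta_a\eta,$$

where $\beta_a=2(r+1)w_a$ for $a\ge1$ and $\beta_0=(r+1)w_0/\tau-\sum_{a\ge1}\beta_a$. Then $E\beta_a=w_0/\tau$. If the $w_a$ are small enough, this model with the linear kernel belongs to $\mathcal P$ for large $n$.

Define $d_n^2=\sum_{a\ge1}p_a\pi_a^2/(2\gamma)^2$. Then $d_n^2=O(1/\gamma)$ in general, and $d_n\to0$ if $r=1$ and $t_1=0$. Write $\mathbf y=(Y_i-\mu)_{i\le n}$ and $\tilde{\mathbf y}=\mathbf H\mathbf y$. We shall prove that every filter satisfying (C1) obeys

$$\begin{aligned}n(n-1)\delta_f&=n\tau^{-2}\{\Lambda_f+o(1)\},\\ \tilde{\mathbf y}^T\mathbf A^0\tilde{\mathbf y}&=n\tau^{-2}\{\Lambda_f+o_p(1)\}+O_p(d_n),\\ E\|\mathbf A^0\|_F^2&\le C(1+d_n^2).\end{aligned}\tag{S.12}$$

**Step 2: a rank-one perturbation.** We have $\mathbf M=\mathbf D+\kappa\boldsymbol\eta\boldsymbol\eta^T/n$. Here $D_{ij}=\xi_i\xi_j/(2\tau)$ if observations $i$ and $j$ lie in a common cell, and $D_{ij}=0$ otherwise.

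Each cell contributes a block of rank one to $\mathbf D$. For $a_i\ge1$, let $s_i$ be the nonzero eigenvalue of the block containing $i$. Given $a_i=a$, the variable $2\tau s_i-1$ is binomial$(n-1,\pi_a)$, so $s_i\to t_a$ in $L^2$.

For $z\in\Gamma$, let $\mathbf G=z(z-\mathbf D)^{-1}$. Then $\|\mathbf G\|\le C$. Also, $G_{ii}=1+\{2\tau(z-s_i)\}^{-1}$ if $a_i\ge1$, and $G_{ii}=1$ otherwise. The Sherman–Morrison formula gives

$$\mathbf N:=\mathbf A-f(\mathbf D)=n^{-1}\mathcal I\{\zeta\,\mathbf G\boldsymbol\eta\boldsymbol\eta^T\mathbf G\},$$

where

$$\zeta=\frac{\kappa}{z-\kappa\boldsymbol\eta^T\mathbf G\boldsymbol\eta/n}=\frac\kappa z\Big\{1+\frac\kappa n\boldsymbol\eta^T(z-\mathbf M)^{-1}\boldsymbol\eta\Big\}.$$

The second expression shows that $|\zeta|\le C/|z|$. Therefore the trace norm of $\mathbf N$ is at most $C$. Furthermore, $|\boldsymbol\eta^T\mathbf G\boldsymbol\eta/n-1|\le C\boldsymbol\eta^T\mathbf D\boldsymbol\eta/n$, whose mean is $O(1/\tau)$. Hence $\zeta\to\kappa/(z-\kappa)$ in probability.

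**Step 3: proof of (S.12).** Let $\hat\omega(z)=\tau\mathbf y^T\mathbf G\boldsymbol\eta/n$, so that $\mathbf y^T\mathbf N\mathbf y=n\tau^{-2}\mathcal I\{\zeta\hat\omega^2\}$. Then

$$\hat\omega(z)=\frac\tau n\sum_i\beta_{a_i}+\frac1{2n}\sum_{i:a_i\ge1}\frac{\beta_{a_i}}{z-s_i}+\frac\tau n\sum_{i\ne j}\beta_{a_i}G_{ij}\eta_i\eta_j+\frac\tau n\boldsymbol\epsilon^T\mathbf G\boldsymbol\eta.$$

The first term has mean $w_0$ and variance $O(\tau^2/n)$. The second converges in $L^2$ to $\sum_aw_a/(z-t_a)$, by the law of large numbers and the convergence of the $s_i$. The last two have second moments $O(\tau^2/n)$, because $\|\mathbf G\|_F^2\le Cn$ and $\|\mathbf G\boldsymbol\eta\|^2\le Cn$.

So $\hat\omega\to\omega$ in $L^2$, uniformly on $\Gamma$. Replacing $\mathbf y$ by $\tilde{\mathbf y}$ changes $\hat\omega$ by at most $C\tau|\bar y|$, which tends to zero in $L^2$. By dominated convergence on $\Gamma$, both $\tau^2\mathbf y^T\mathbf N\mathbf y/n$ and $\tau^2\tilde{\mathbf y}^T\mathbf N\tilde{\mathbf y}/n$ converge to $\Lambda_f$ in $L^1$.

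With $\mathbf F=f(\mathbf D)^0$, we have

$$\mathbf y^T\mathbf A^0\mathbf y=\mathbf y^T\mathbf N\mathbf y-\sum_iN_{ii}y_i^2+\mathbf y^T\mathbf F\mathbf y,$$

and likewise for $\tilde{\mathbf y}$. In both cases the middle term is $O(1)$ in $L^1$. This is because $\sum|N_{ii}|\le C$ and the responses have bounded second moments given the covariates.

Within a cell, $F_{ij}=g(s_i)D_{ij}$ for $i\ne j$, so $E\|\mathbf F\|_F^2\le Cd_n^2$. Given the types, cells and $\xi_i$, the $y_i$ are independent and centered with bounded variances. Hence $\mathbf y^T\mathbf F\mathbf y$ has mean zero and is $O_p(d_n)$. Centering adds $-2\bar y\mathbf 1^T\mathbf F\mathbf y+\bar y^2\mathbf 1^T\mathbf F\mathbf 1$. This is also $O_p(d_n)$, since $\bar y=O_p(n^{-1/2})$ and $\|\mathbf F\mathbf 1\|\le\sqrt n\|\mathbf F\|_F$.

Finally, $\|\mathbf A^0\|_F\le\|\mathbf F\|_F+C$ and $n\tau^{-2}\to\infty$. This proves (S.12).

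**Step 4: choice of the parameters.** Suppose first that (C2) fails at a point $\kappa>0$. Take $r=1$ and $t_1=0$. By (S.3), we can choose $w_0,w_1$ with $\Lambda_f=\kappa\mathcal Q_\kappa(w_0,w_1)<0$. Here $d_n\to0$.

Suppose next that (C2) holds. As $f$ is not a ridge mixture, Loewner's theorem supplies distinct $t_a>0$ and real $x_a$ with $\sum x_ax_bf[t_a,t_b]<0$. Take $\omega(z)=\sum_ax_az/(z-t_a)$, that is, $w_0=\sum x_a$ and $w_a=x_at_a$. As $\kappa\downarrow0$,

$$\frac{\Lambda_f}\kappa\to\sum_{a,b}\frac{x_ax_b}{2\pi i}\int_\Gamma\frac{f(z)\,dz}{(z-t_a)(z-t_b)}=\sum_{a,b}x_ax_bf[t_a,t_b]<0.$$

Fix $\kappa$ so small that $\Lambda_f<0$. Here $d_n=O(\gamma^{-1/2})=o(n\tau^{-2})$, because $\gamma=o(n^{-2/3})$.

In both cases $n\tau^{-2}/(1+d_n)\to\infty$. Perturb $w_0$ so that $w_0\ne0$ and $\omega(-1)\ne0$ while $\Lambda_f$ stays negative. Then scale all the $w_a$ down so that $|h|\le1$. For the ridge filter $g(z)=1/(1+z)$, and closing its contour on the outside gives

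$$\Lambda_{f_R}=\kappa\,\omega(-1)^2/(1+\kappa)>0.$$

By (S.12), $\Psi_f\to-\infty$. For either filter, the right side of (2.1) is $O_p(1+d_n)$. The left side, divided by $n\tau^{-2}$, converges in probability to $\Lambda_f<0$ for $f$ and to $\Lambda_{f_R}>0$ for the ridge filter. The two powers therefore tend to zero and one, respectively.

The kernel has the eigenvalue $\kappa\gamma$, with eigenfunction $\eta$ and coefficient $w_0/\tau$. Its other nonzero eigenvalues are $\pi_a/2$, with multiplicities $p_a$. Hence $\Psi^{\rm pop}\ge cn\tau^{-2}/(1+d_n)\to\infty$.

To make $h$ linear, append the coordinate $\varepsilon_nh(\mathbf X)$ to $\mathbf X$. For each $n$ the design has finite support, and both $\mathbf A$ and $\Psi^{\rm pop}$ are continuous in $\varepsilon_n$. So (S.12) and all the conclusions persist if $\varepsilon_n>0$ decreases fast enough. ∎

### S5. Proof of Proposition 1

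By the rescaling at the start of S4, $B_n(f,\gamma)$ is nonincreasing in $\gamma$. It therefore suffices to treat the case $\tau\to\infty$.

**Upper bound.** The matrix $\mathbf A$ is a projection and $\mathbf A\preceq\mathbf M$. So $A_{ii}\le1/\tau\le1/2$ and $\mathrm{tr}\,\mathbf A\le1/\gamma$. It follows that

$$n(n-1)\delta_f\ge-E\,\mathrm{tr}\,\mathbf A,\qquad E\|\mathbf A^0\|_F^2=E\sum_iA_{ii}(1-A_{ii})\ge\tfrac12E\,\mathrm{tr}\,\mathbf A.$$

Hence $B_n\le\gamma^{-1/2}$.

**Lower bound.** Let $\pi_n=3(\tau+\sqrt\tau)/(2n)$ and $p=\lfloor1/\pi_n\rfloor\asymp1/\gamma$. Let $J=j$ with probability $\pi_n$ for each $j\le p$. With the remaining probability, put $\mathbf X=0$ and $h=0$. Otherwise, with random signs $\xi,\eta$ and $U=(2+\eta)/3$, put

$$\mathbf X=\xi\sqrt U\,e_J,\qquad h(\mathbf X)=\xi\eta/\sqrt{3U}.$$

With the linear kernel, this model belongs to $\mathcal P$.

Let $T_0$, $T_1$ and $T_2$ be the sums of $1$, $U_i$ and $\eta_i$ over the observations with $J_i=1$. The corresponding block of $\mathbf K$ has rank at most one and trace $T_1$. Therefore

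$$n(n-1)\delta_f=p\,E\left[1\{T_1\ge\tau\}\frac{T_2^2-T_0}{3T_1}\right].$$

We have $ET_1=\tau+\sqrt\tau$, $\mathrm{Var}(T_1)\sim5n\pi_n/9$, $\mathrm{Var}(T_2)=n\pi_n$ and $\mathrm{Cov}(T_1,T_2)=n\pi_n/3$. By the Lindeberg theorem, the standardized pair $(T_1,T_2)$ converges to standard normal variables $(Z_1,Z_2)$ with squared correlation $1/5$. Also, $T_0/(n\pi_n)\to1$ and $3T_1/(n\pi_n)\to2$ in probability.

The variable in brackets is bounded in $L^2$, since $E(T_2^2-T_0)^2\le2(n\pi_n)^2$. With $t=\sqrt{6/5}$, its mean therefore converges to

$$\tfrac12E[1\{Z_1\ge-t\}(Z_2^2-1)]=\tfrac1{10}E[1\{Z_1\ge-t\}(Z_1^2-1)]=-\frac{te^{-t^2/2}}{10\sqrt{2\pi}}<0.$$

Finally, $\|\mathbf A^0\|_F^2\le p$, so $-\sigma^2\Psi_f\ge c\sqrt p\ge c\gamma^{-1/2}$. ∎
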